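\documentclass[11pt,a4paper]{article}
\usepackage{microtype,geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hr}{\operatorname{hr}}
\newcommand{\dr}{\operatorname{dr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kar}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\title{\bfseries Karcher means of Toeplitz matrices are numerically structured:
sharp rank exponents and a nearly linear time algorithm at fixed accuracy}
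\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karcher mean of Hermitian positive definite (HPD) Toeplitz matrices with fixed symbols is known to be asymptotically Toeplitz in the sense of spectral distributions. We prove a structure theorem that holds at every size, needs no symbol, and leads to a fast algorithm. Let $G$ be the Karcher mean of $k$ HPD Toeplitz matrices of order $n$ with spectra in $[a,b]$, and let $\Ot$ hide powers of $\log(4nb/(a\eps))$. In $\Ot(k^2n/\eps^2)$ operations of exact arithmetic we compute a matrix $X$ with $e^{-\eps}G\preceq X\preceq e^{\eps}G$ whose hierarchical off-diagonal rank in the Fourier basis is $\Ot(1/\eps)$. Moreover, $G$ lies within $\eps\|G\|$ of a matrix of displacement rank $\Ot(1/\eps)$. Among rank bounds of this form, the exponent of $1/\eps$ is optimal, for every $k\ge3$ in the first case and for every $k\ge4$ in the second. For $k=2$, in contrast, polylogarithmic ranks suffice. The algorithm also covers Toeplitz-like, banded and hierarchically low-rank inputs. We end with some open problems.
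\end{abstract}

\section{Introduction}\label{sec:intro}
The Karcher mean $G=\Kar(A_1,\ldots,A_k)$ is the standard geometric mean of Hermitian positive definite (HPD) matrices. In applications such as radar detection the inputs are Toeplitz, so that each is described by $n$ numbers. Their mean is in general not Toeplitz, and the usual iterations compute it as a dense matrix, at a cost of $O(kn^3)$ operations per step.

Ferri, Loi, Serra-Capizzano and Tento \cite{FLST} recently showed that some structure survives in the limit. If $A_i=T_n(f_i)$ for fixed symbols $f_i$ that are positive almost everywhere, then $G$ differs from $T_n((f_1\cdots f_k)^{1/k})$ by a term of rank $o(n)$ plus a term of norm $o(1)$. This determines the spectral distribution of $G$. It does not provide an approximation of $G$, since the first term is not controlled. We study the quantitative problem behind that result: how many parameters describe $G$ to a given accuracy, and how fast can they be found?

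\paragraph{Novelty of the results.}
Let $A_1,\ldots,A_k$ be arbitrary HPD Toeplitz matrices of order $n$ with $aI\preceq A_i\preceq bI$, let $0<\eps\le1$, and let $\Ot$ hide a fixed power of $\Lambda=\log(4nb/(a\eps))$. We construct an HPD matrix $X$ with
\[
e^{-\eps}G\preceq X\preceq e^{\eps}G
\qquad\text{in}\qquad \Ot(k^2n/\eps^2)\ \text{operations}.
\]
In the Fourier basis, $X$ is a hierarchically off-diagonal low-rank (HODLR) matrix of rank $\Ot(1/\eps)$. Storage, products with vectors and linear solves then cost $\Ot(n/\eps)$. Since the error is relative, every eigenvalue of $X$, including the smallest, matches the corresponding eigenvalue of $G$ up to a factor $e^{\pm\eps}$. For fixed $k$ and $\eps$, the cost is nearly linear in $n$ even if $b/a$ grows like a power of $n$. We also prove that the mean is numerically Toeplitz-like in the classical sense: it lies within $\eps\|G\|$ of a matrix of displacement rank $\Ot(1/\eps)$.

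For $k=2$, rational approximation gives ranks polynomial in $\Lambda$, and one might expect the same for every $k$. This is false. We show that $\Ot(\eps^{-1})$ cannot be replaced by $\Ot(\eps^{-\gamma})$ with $\gamma<1$, in the HODLR bound for any $k\ge3$ and in the displacement bound for any $k\ge4$. For $k\ge4$ there are Toeplitz inputs for which both ranks are $n/(\log n)^{O(1)}$ already at an accuracy of order $1/(n\log n)$.

\paragraph{Technical content.}
The upper bounds use a determinant as a potential. If the inputs increase by terms of low rank, then the mean increases and its determinant changes by a known factor, so only few directions can change appreciably. To make this constructive, we write a rational version of the additive Richardson iteration as an average of parallel sums, and we accept only the large eigencomponents of each step. The iterates then increase, and the same potential bounds the total rank added during the whole iteration. For the lower bounds, we show that the inverse Hessian of the Karcher objective can spread a rank-one perturbation over very many directions, and we realize this effect with Toeplitz matrices.

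\paragraph{Matrix means and their computation.}
The basic properties of geometric means are in \cite{ALM,LL11}. The Richardson iteration is due to Bini and Iannazzo \cite{BI}, and its dimension-independent Schatten estimates are in \cite{FLST}. The representation of means by parallel sums goes back to Kubo and Ando \cite{KA}. Order-preserving fixed-point maps were used for Karcher-type equations by Lim and P\'alfia \cite{LP,Pal}. The loss of the Toeplitz structure led Bini, Iannazzo, Jeuris and Vandebril \cite{BIJV} to define a different, structured mean.

The closest earlier work, besides \cite{FLST}, is that of Bini, Iannazzo and Meng \cite{BIM}. They prove that means of semi-infinite Toeplitz matrices with positive continuous symbols are Toeplitz plus compact, and they exploit this numerically, also for finite matrices. For $k\ge3$ general Toeplitz inputs, we know of no earlier rank bound, and of no algorithm with guaranteed accuracy and subquadratic cost.

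\paragraph{Rank structures and related results.}
The Fourier transform turns a Toeplitz matrix into a Cauchy-like matrix \cite{GKO}, whose off-diagonal blocks have small numerical rank \cite{MRT,BKW}. We take the divide-and-conquer scheme based on low-rank updates from Kressner, Massei and Robol \cite{KMR}, who treat linear matrix equations, and from Cortinovis, Kressner and Massei \cite{CKM}, who treat matrix functions. In those problems, rational approximation in one variable yields rapidly decaying singular values. Our lower bounds show that such decay fails for the Karcher mean.

\paragraph{The argument and its scope.}
Costs refer to exact arithmetic, in the model of Section~\ref{sec:notation}. We give neither a rounding error analysis nor numerical experiments. In the lower-bound examples, $\log(b/a)$ grows like a power of $\log(1/\eps)$, so they do not determine the best exponent when $b/a$ is bounded. Finally, our hypotheses concern ranks, and our results do not contain the closure theorem of \cite{FLST} for generalized locally Toeplitz sequences.

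\paragraph{Organization of the work.}
Section~\ref{sec:prelim} collects the tools, labelled H1--H2 and K1--K6. Section~\ref{sec:structure} proves the rank bound for HODLR inputs, and Section~\ref{sec:algorithm} gives the algorithm. Toeplitz inputs are treated in Section~\ref{sec:toeplitz} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{sec:notation}
Matrices of order $n\ge2$ are indexed by $0,\ldots,n-1$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Frobenius norm, $\preceq$ for the L\"owner order and $\one$ for the vector of all ones. Eigenvalues $\lambda_j$ and singular values $\sigma_j$, $j\ge1$, are in decreasing order. The Thompson distance $d(X,Y)$ of two HPD matrices is the least $\delta\ge0$ with $e^{-\delta}Y\preceq X\preceq e^{\delta}Y$. Given $0<a\le b$ and $0<\eps\le1$, we set
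\[
L=\lceil\log_2n\rceil,\qquad R=\log\frac{2b}{a},\qquad \Lambda=\log\frac{4nb}{a\eps}.
\]
The symbol $\Ot(x)$ means at most $C\Lambda^Cx$ for an absolute constant $C$.

Arithmetic operations, comparisons and elementary scalar functions have unit cost. As is customary, the spectral decomposition of a dense Hermitian matrix of order $q$ is counted as $O(q^3)$ operations. The bounds $a,b$ are part of the input.

\subsection{Hierarchical rank and displacement rank}
Bisect $\{0,\ldots,n-1\}$ recursively, down to single indices, into two intervals whose lengths differ by at most one. The intervals are the \emph{nodes} of a tree of depth $L$, and the children of a node $S$ are denoted by $S'$ and $S''$. The submatrices $A_{S'S''}$ and $A_{S''S'}$ are the \emph{sibling blocks} of $A$. Their largest rank is the \emph{HODLR rank} $\hr(A)$. A matrix is in \emph{HODLR form} if its diagonal and low-rank factorizations of its sibling blocks are given.

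Let $Z$ be the cyclic shift, $Ze_j=e_{j+1\bmod n}$. The \emph{displacement rank} of $A$ is
\[
\dr(A)=\rank(ZA-AZ)=\rank(A-ZAZ^*).
\]
It is subadditive and invariant under adjoints and inversion. A matrix $A$ is Toeplitz if and only if $A-ZAZ^*$ vanishes outside row $0$ and column $0$, and then $\dr(A)\le2$. Put
\[
\omega=e^{2\pi\ii/n},\qquad F=n^{-1/2}[\omega^{-js}]_{j,s},\qquad
\widehat A=F^*AF,\qquad \Omega=\widehat Z=\diag(\omega^s),
\]
and note that $F\one=\sqrt n\,e_0$. We use two known facts.

\begin{enumerate}[label=\textbf{H\arabic*.},ref=H\arabic*,leftmargin=*]
\item\label{H1} \textbf{Fast solves.} Let an HPD matrix be given in HODLR form with rank $\rho\ge1$. Its storage and its product with a vector cost $O(n\rho L)$. After an exact factorization costing $O(n\rho^2L^2)$, each linear system with this matrix is solved in $O(n\rho L)$ operations \cite{AD}.

\item\label{H2} \textbf{Compression.} If $A$ is Hermitian, $\dr(A)\le r$ and $0<\eta<1$, there is a Hermitian $H$ with
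\[
\|H-\widehat A\|\le\eta\|A\|,\qquad \hr(H)=O(rL\log(2n/\eta)).
\]
For $r\ge1$, its HODLR form is computed in $O(rnL^2\log(2n/\eta))$ operations from $Ae_0$ and a rank-$r$ factorization of $ZA-AZ$.
\end{enumerate}

See \cite[Corollary~3.2]{BKW} for a sharper form of \ref{H2} when $n$ is a power of two. We recall the elementary argument, valid for all $n$. For $s\ne s'$, the entry $\widehat A_{ss'}$ is the entry of a known matrix of rank at most $r$, divided by $\omega^s-\omega^{s'}$. Split $S''$ into $O(L)$ intervals, each containing an index $s_0$ such that $|\omega^{s'}-\omega^{s_0}|\le\frac12|\omega^s-\omega^{s_0}|$ for all $s'$ in the interval and all $s\in S'$. Expanding $1/(\omega^s-\omega^{s'})$ in powers of $\omega^{s'}-\omega^{s_0}$ and keeping $p$ terms gives an entrywise relative error of at most $2^{-p}$. The total error is then at most $2^{-p}\sqrt n\|A\|$. The diagonal is recovered from $\widehat A\one=\sqrt nF^*Ae_0$ by $r$ cyclic convolutions.

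\subsection{The Karcher mean}
For a tuple $\bA=(A_1,\ldots,A_k)$ of HPD matrices, the mean $\Kar(\bA)$ has the following properties; see \cite{LL11,LP}. Operations on tuples act on each component.
\begin{enumerate}[label=\textbf{K\arabic*.},ref=K\arabic*,leftmargin=*]
\item\label{K1} \textbf{Karcher equation.} $\Kar(\bA)$ is the unique HPD solution of $\sum_i\log(X^{-1/2}A_iX^{-1/2})=0$. In particular, $\Kar(\bA\oplus\bA')=\Kar(\bA)\oplus\Kar(\bA')$.
\item\label{K2} \textbf{Monotonicity.} If $A_i\preceq A_i'$ for all $i$, then $\Kar(\bA)\preceq\Kar(\bA')$.
\item\label{K3} \textbf{Congruence.} $\Kar(W^*\bA W)=W^*\Kar(\bA)W$ for invertible $W$.
\item\label{K4} \textbf{Inversion.} $\Kar(\bA^{-1})=\Kar(\bA)^{-1}$.
\item\label{K5} \textbf{Concavity.} $\Kar$ is jointly concave in the L\"owner order.
\item\label{K6} \textbf{Determinant.} $\log\det\Kar(\bA)=\frac1k\sum_i\log\det A_i$.
\end{enumerate}
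By \ref{K2} and \ref{K3}, the mean inherits common spectral bounds of the inputs, and
\begin{equation}\label{eq:lip}
d(\Kar(\bA),\Kar(\bA'))\le\max_i d(A_i,A_i').
\end{equation}

\section{Rank structure of the Karcher mean}\label{sec:structure}
We begin with an existence statement, which shows the mechanism in its simplest form. Its bound does not depend on $k$.

\begin{theorem}\label{th:structure}
Let $aI\preceq A_i\preceq bI$ and $\hr(A_i)\le r$ for $i=1,\ldots,k$, and let $0<\eps\le1$. Then there is an HPD matrix $X$ with
\[
d(X,\Kar(\bA))\le\eps,\qquad \hr(X)\le 2rRL^2/\eps.
\]
\end{theorem}

\begin{lemma}\label{lem:cut}
Let $aI\preceq A_i\preceq bI$. Split the indices into two sets, and suppose that the corresponding off-diagonal block of each $A_i$ has rank at most $r$. Let $A_i^0$ be the block diagonal part of $A_i$, and put $G=\Kar(\bA)$ and $G^0=\Kar(\bA^0)$. For every $\tau>0$, at most $2rR/\tau$ eigenvalues of $(G^0)^{-1}G$ lie outside $[e^{-\tau},e^{\tau}]$.
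\end{lemma}

\begin{proof}
The nonzero eigenvalues of $A_i-A_i^0$ are the nonzero singular values of the off-diagonal block, taken with both signs. Hence $A_i-A_i^0=P_i-N_i$, where $P_i,N_i\succeq0$ have rank at most $r$ and norm at most $b$. Define
\begin{equation}\label{eq:plus}
A_i^+=A_i^0+P_i=A_i+N_i\preceq2bI,\qquad G^+=\Kar(\bA^+).
\end{equation}
At most $r$ eigenvalues of $(A_i^0)^{-1}A_i^+$ differ from $1$, and none exceeds $e^R$. By \ref{K2} and \ref{K6}, the logarithms of the eigenvalues of $(G^0)^{-1}G^+$ are nonnegative and have sum at most $rR$. So at most $rR/\tau$ of these eigenvalues exceed $e^\tau$. Since $G\preceq G^+$, the same is true for $(G^0)^{-1}G$. Exchanging $\bA$ and $\bA^0$ bounds the number of eigenvalues below $e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Let $\tau=\eps/L$. For a node $S$, let $\bA^S$ be the tuple of principal submatrices on $S$, and let $G^S=\Kar(\bA^S)$. We construct $X^S$ with $d(X^S,G^S)\le j\tau$, where $j$ is the height of $S$. At a leaf take $X^S=G^S$.

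At any other node put $X^0=X^{S'}\oplus X^{S''}$. By \ref{K1}, the mean of the block diagonal parts of $\bA^S$ is $G^0=G^{S'}\oplus G^{S''}$, and $d(X^0,G^0)\le(j-1)\tau$. By Lemma~\ref{lem:cut} and the min--max principle, at most $2rR/\tau$ eigenvalues of $Y=(X^0)^{-1/2}G^S(X^0)^{-1/2}$ lie outside $[e^{-j\tau},e^{j\tau}]$. Obtain $Y'$ from $Y$ by replacing the eigenvalues inside this interval with $1$, and set $X^S=(X^0)^{1/2}Y'(X^0)^{1/2}$. Then
\[
d(X^S,G^S)\le j\tau,\qquad \rank(X^S-X^0)\le2rR/\tau.
\]
Let $X$ be the matrix at the root. Each of its sibling blocks receives at most $L$ of these corrections.
\end{proof}

Only monotonicity, the determinant identity and compatibility with direct sums were used. The theorem therefore also holds, for instance, for the mean of Ando, Li and Mathias \cite{ALM}.

\section{A nearly linear time algorithm}\label{sec:algorithm}
The preceding construction uses the unknown matrices $G^S$. We now replace it by an algorithm.

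\begin{theorem}\label{th:algorithm}
Let $A_1,\ldots,A_k$ be given in HODLR form with rank $r\ge1$, let $aI\preceq A_i\preceq bI$, and let $0<\eps\le1$. In $\Ot(k^2r^2n/\eps^2)$ operations, a deterministic algorithm computes an HPD matrix $X$ in HODLR form with
\[
d(X,\Kar(\bA))\le\eps,\qquad
\hr(X)=O\!\left(\frac{rRL^2\,(R+\log(1/\eps))^2}{\eps}\right).
\]
\end{theorem}

\subsection{Auxiliary estimates}
We first replace the logarithm by a rational function that is operator monotone and changes sign under inversion. Set
\[
T=2R+3,\quad \eta=\frac{\eps}{20T},\quad h=\frac1{\log(4/\eta)},\quad
M=\Bigl\lceil\frac{T+\log(4/\eta)}h\Bigr\rceil,\quad \alpha=\frac{2}{h(2M+1)}.
\]
Then $\eta\le1/80$, $\alpha\le1$, $1/\alpha=O(R+\log(1/\eps))$ and $M=\Ot(1)$. Define
\[
\phi(y)=\frac h2\sum_{|j|\le M}\tanh\frac{y-jh}2,\qquad
\ell(x)=\phi(\log x)=h\sum_{|j|\le M}\Bigl(\frac{x}{x+e^{jh}}-\frac12\Bigr).
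\]
The function $\phi$ is odd and increasing, and $\ell$ is operator monotone. We have $\phi'(y)=h\sum_{|j|\le M}f(y-jh)$, where $f(u)=\frac14\cosh^{-2}(u/2)\le e^{-|u|}$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. Poisson summation gives
\begin{equation}\label{eq:phi}
|\phi'(y)-1|\le2\sum_{m\ge1}\frac{2\pi^2m/h}{\sinh(2\pi^2m/h)}+2e^{T-Mh}\le\eta
\qquad(|y|\le T),
\end{equation}
where we used $x/\sinh x\le2e^{-x/2}$. In particular, $|\phi(y)-y|\le\eta T$ for $|y|\le T$.

The residual and the rational Richardson map are
\[
V_\bA(X)=\frac1k\sum_i\ell(X^{-1/2}A_iX^{-1/2}),\qquad
\Phi_\bA(X)=X+\alpha X^{1/2}V_\bA(X)X^{1/2}.
\]
The step size $\alpha$ is chosen so that the constant terms cancel:
\begin{equation}\label{eq:parallel}
\Phi_\bA(X)=\frac{2}{k(2M+1)}\sum_{i=1}^k\sum_{|j|\le M}\bigl(X^{-1}+e^{jh}A_i^{-1}\bigr)^{-1}.
\end{equation}
Thus $\Phi_\bA(X)$ is increasing in $X$ and in each $A_i$, and $\Phi_\bA(X)\preceq2X$. Since $\phi$ is odd,
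\begin{equation}\label{eq:dual}
V_{\bA^{-1}}(X^{-1})=-V_\bA(X).
\end{equation}
In the next two lemmas, $a_0$ and $b_0$ are positive numbers with $b_0/a_0=e^R$.

\begin{lemma}\label{lem:residual}
Let $a_0I\preceq A_i\preceq b_0I$ for all $i$, and let $X$ be HPD.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $V_\bA(X)\succeq-\frac12I$, then $X\preceq eb_0I$. If $V_\bA(X)\preceq\frac12I$, then $X\succeq e^{-1}a_0I$.
\item If $\|V_\bA(X)\|\le\delta\le\frac12$, then $d(X,\Kar(\bA))\le\delta+\eta T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Operator monotonicity gives $V_\bA(X)\preceq\ell(b_0X^{-1})$. Since $\phi(-1)<-\frac12$, the first assertion in (i) follows. The second follows from it by \eqref{eq:dual}.

For (ii), let $G=\Kar(\bA)$ and $c=\log\lambda_1(G^{-1}X)$. By (i), $|c|\le R+1$, so the matrices $e^{-c}G^{-1/2}A_iG^{-1/2}$ have spectra in $[e^{-T},e^T]$. Then \ref{K1} and \eqref{eq:phi} give $V_\bA(e^cG)\preceq(\eta T-c)I$. Since $X\preceq e^cG$,
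\[
(1-\alpha\delta)X\preceq\Phi_\bA(X)\preceq\Phi_\bA(e^cG)\preceq(1+\alpha\eta T-\alpha c)\,e^cG.
\]
Testing with a vector $u\ne0$ such that $Xu=e^cGu$ gives $c\le\delta+\eta T$. By \eqref{eq:dual} and \ref{K4}, the same bound holds for $\log\lambda_1(X^{-1}G)$.
\end{proof}

The next lemma updates an approximate mean after a positive low-rank change of the inputs. The old residual is kept as a fixed term $E$, so that every step has low rank. For a Hermitian matrix $Y$, let $[Y]_{>\theta}$ be obtained by replacing all eigenvalues not exceeding $\theta$ with zero.

\begin{lemma}\label{lem:update}
Let $a_0I\preceq A_i\preceq A_i'\preceq b_0I$ and $\rank(A_i'-A_i)\le r$ for all $i$. Let $X_0$ be HPD with $\|V_\bA(X_0)\|\le\delta\le\frac18$, and let $0<\tau\le1$. Put $\theta=\alpha^2\tau/8$ and $E=X_0-\Phi_\bA(X_0)$, and define
\begin{equation}\label{eq:iteration}
\begin{aligned}
D_\nu&=\Phi_{\bA'}(X_\nu)+E-X_\nu,\\
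X_{\nu+1}&=X_\nu+X_\nu^{1/2}\bigl[X_\nu^{-1/2}D_\nu X_\nu^{-1/2}\bigr]_{>\theta}X_\nu^{1/2}.
\end{aligned}
\end{equation}
Then
\begin{align}
\|V_{\bA'}(X_\nu)\|&\le\delta+\tau\qquad\text{for }\nu\ge\frac4\alpha\log\frac4{\alpha\tau},\label{eq:up-res}\\
\sum_{\nu\ge0}\rank(X_{\nu+1}-X_\nu)&\le\frac{96\,rR}{\alpha^2\tau}.\label{eq:up-rank}
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{\bA'}$ and $V=V_{\bA'}$. The sequence $X_\nu$ increases by construction. Hence $\pm E\preceq\alpha\delta X_0\preceq\alpha\delta X_\nu$.

\emph{Invariance.} We claim that $D_\nu\succeq0$. This holds for $D_0=\Phi_{\bA'}(X_0)-\Phi_\bA(X_0)$. If $D_\nu\succeq0$, then the rejected part $C_\nu=D_\nu-(X_{\nu+1}-X_\nu)$ satisfies $0\preceq C_\nu\preceq\theta X_\nu$, and
\begin{equation}\label{eq:D-next}
D_{\nu+1}=C_\nu+\Phi(X_{\nu+1})-\Phi(X_\nu)\succeq0.
\end{equation}
This proves the claim. Now
\begin{equation}\label{eq:V-D}
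\alpha V(X_\nu)=X_\nu^{-1/2}(D_\nu-E)X_\nu^{-1/2}\succeq-\alpha\delta I.
\end{equation}
Lemma~\ref{lem:residual}(i) gives $e^{-1}a_0I\preceq X_0\preceq X_\nu\preceq eb_0I$. All eigenvalues of $X_\nu^{-1}A_i$ and $X_\nu^{-1}A_i'$ therefore have logarithms in $[-R-1,R+1]$.

\emph{Convergence.} Let $\mu_\nu=\|X_\nu^{-1/2}D_\nu X_\nu^{-1/2}\|$ and write $\mu=\mu_\nu$. We have $\mu\le2$, because $\Phi(X_\nu)\preceq2X_\nu$, and $X_{\nu+1}\preceq(1+\mu)X_\nu$. On $[0,2]$ we have $(1-\eta)\log(1+\mu)\ge\mu/2$. Since $R+1+\log3\le T$, estimate \eqref{eq:phi} yields
\[
V((1+\mu)X_\nu)\preceq V(X_\nu)-\tfrac\mu2I.
\]
By monotonicity of $\Phi$,
\[
\Phi(X_{\nu+1})\preceq\Phi((1+\mu)X_\nu)
\preceq(1+\mu)\Phi(X_\nu)-\tfrac{\alpha\mu}2(1+\mu)X_\nu
\preceq(1+\mu)\Phi(X_\nu)-\tfrac{\alpha\mu}2X_{\nu+1}.
\]
Moreover,
\[
\Phi(X_\nu)=X_{\nu+1}+C_\nu-E\preceq(1+\theta+\alpha\delta)X_{\nu+1}\preceq(1+\tfrac\alpha4)X_{\nu+1}.
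\]
Inserting both bounds into \eqref{eq:D-next} gives $\mu_{\nu+1}\le\theta+(1-\alpha/4)\mu_\nu$. Thus $\mu_\nu\le2e^{-\alpha\nu/4}+\alpha\tau/2$. By \eqref{eq:V-D}, $\|V(X_\nu)\|\le\delta+\mu_\nu/\alpha$, and \eqref{eq:up-res} follows.

\emph{Total rank.} Fix $\nu$ and let $\beta=\log\det X_\nu-\log\det X_0$. We use the formula
\[
\tr V_\bA(X)=\frac1k\sum_{i,j}\phi\bigl(\log\lambda_j(X^{-1}A_i)\bigr).
\]
Each eigenvalue here increases with $A_i$ and decreases with $X$, and $\frac12\le\phi'\le2$ on the relevant range. Also $\log\det A_i'-\log\det A_i\le rR$. Changing first $\bA$ to $\bA'$ and then $X_0$ to $X_\nu$, we get
\[
\tr V_{\bA'}(X_\nu)-\tr V_\bA(X_0)\le2rR-\beta/2.
\]
On the other hand, $\alpha\tr V_\bA(X_0)=-\tr(X_0^{-1}E)$. By \eqref{eq:V-D} and $D_\nu\succeq0$,
\[
\tr V_{\bA'}(X_\nu)-\tr V_\bA(X_0)\ge\frac1\alpha\tr\bigl((X_0^{-1}-X_\nu^{-1})E\bigr)
\ge-\delta\tr(I-X_\nu^{-1}X_0)\ge-\delta\beta.
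\]
Here we used $X_0^{-1}\succeq X_\nu^{-1}$, $E\succeq-\alpha\delta X_0$ and $1-1/x\le\log x$. Hence $(\frac12-\delta)\beta\le2rR$, so $\beta\le6rR$. Every eigenvalue accepted in \eqref{eq:iteration} adds at least $\log(1+\theta)\ge\theta/2$ to the logarithm of the determinant. At most $12rR/\theta$ eigenvalues are therefore accepted, which is \eqref{eq:up-rank}.
\end{proof}

\subsection{Proof of the complexity bound}

\begin{proof}[Proof of Theorem~\ref{th:algorithm}]
Put $\tau=\eps/(32L)$ and $p=\lceil96rR/(\alpha^2\tau)\rceil\ge r$. For each node $S$ of height $j$ we compute an HPD matrix $X^S$ with
\begin{equation}\label{eq:invariant}
\|V_{\bA^S}(X^S)\|\le\eta T+2j\tau.
\end{equation}
The right-hand side is at most $\eps/20+\eps/16<\eps/8$. At a leaf, the scalar geometric mean satisfies \eqref{eq:invariant}.

At any other node, split $\bA^S$ along $S'$ and $S''$, and define $\bA^0$ and $\bA^+$ as in \eqref{eq:plus}. The matrix $X^0=X^{S'}\oplus X^{S''}$ satisfies $\|V_{\bA^0}(X^0)\|\le\eta T+2(j-1)\tau$. We apply Lemma~\ref{lem:update} twice, stopping at the first $\nu$ allowed in \eqref{eq:up-res}.
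\begin{enumerate}
\item Pass from $\bA^0$ to $\bA^+$, starting at $X^0$, with $[a_0,b_0]=[a,2b]$. Call the result $X^+$.
\item Pass from $(\bA^+)^{-1}$ to $(\bA^S)^{-1}$, starting at $(X^+)^{-1}$, with $[a_0,b_0]=[1/(2b),1/a]$. Let $X^S$ be the inverse of the result.
\end{enumerate}
By \eqref{eq:dual}, inversion preserves the norm of the residual, so \eqref{eq:invariant} holds. It also preserves the rank of a difference, since
\begin{equation}\label{eq:resolvent}
Y^{-1}-\widetilde Y^{-1}=Y^{-1}(\widetilde Y-Y)\widetilde Y^{-1}.
\end{equation}
Thus $\rank(X^S-X^0)\le2p$, and the matrix $X$ at the root has $\hr(X)\le2pL$. Lemma~\ref{lem:residual}(ii) gives $d(X,\Kar(\bA))\le\eps/8+\eta T\le\eps$.

It remains to count the operations at a node of size $m$. Factorizations of $P_i$ and $N_i$ are obtained from the factored sibling block in $O(mr^2)$ operations. Each update has $\Ot(1)$ steps, and we keep $X_\nu-X_0$ in factored form, with at most $p$ columns.

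In the first update, the matrices $A_i,A_i',X_\nu$ of Lemma~\ref{lem:update} are in HODLR form with rank $O(pL)$. In the second update their inverses are, by the Sherman--Morrison--Woodbury formula. Recall that
\[
(X^{-1}+cA^{-1})^{-1}=X(A+cX)^{-1}A\qquad(c>0).
\]
We apply \ref{H1} to the right-hand side in the first update and to the left-hand side in the second. After $\Ot(kmp^2)$ operations per step, each of $A_i^{\pm1}$, $(A_i')^{\pm1}$, $X_0^{\pm1}$, $X_\nu^{\pm1}$, and each term of \eqref{eq:parallel} for $\Phi_\bA(X_0)$ and $\Phi_{\bA'}(X_\nu)$, can be applied to a vector in $\Ot(mp)$ operations. Now write
\[
D_\nu=\bigl(\Phi_{\bA'}(X_\nu)-\Phi_\bA(X_0)\bigr)-(X_\nu-X_0).
\]
By \eqref{eq:resolvent}, used twice, the difference of two corresponding terms of \eqref{eq:parallel} has an explicit factorization with $p+r$ columns. We thus obtain a factorization of $D_\nu$ with $\Ot(kp)$ columns in $\Ot(kmp^2)$ operations. The matrix $E$ is never formed.

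Orthogonalization in the inner product of $X_\nu^{-1}$ gives $D_\nu=QYQ^*$, with $Q^*X_\nu^{-1}Q=I$ and $Y$ Hermitian of order at most $\min\{m,\Ot(kp)\}$. Since $X_\nu^{-1/2}Q$ is an isometry, $X_{\nu+1}-X_\nu=Q[Y]_{>\theta}Q^*$. This part costs $\Ot(mk^2p^2)$. The sizes of all nodes sum to $O(nL)$ and $p=\Ot(r/\eps)$, which completes the proof.
\end{proof}

\section{Toeplitz and Toeplitz-like inputs}\label{sec:toeplitz}
We now come to the main upper bound. Inputs are given as in \ref{H2}, and Toeplitz matrices correspond to $r=2$.

\begin{theorem}\label{th:toeplitz}
Let $aI\preceq A_i\preceq bI$ and $\dr(A_i)\le r$ for $i=1,\ldots,k$, with $r\ge1$. Let $G=\Kar(\bA)$ and $0<\eps\le1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In $\Ot(k^2r^2n/\eps^2)$ operations one can compute the HODLR form of $\widehat X$ for an HPD matrix $X$ with
\[
e^{-\eps}G\preceq X\preceq e^\eps G,\qquad \hr(\widehat X)=\Ot(r/\eps).
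\]
Afterwards, $X$ and $X^{-1}$ can be applied to a vector in $\Ot(rn/\eps)$ operations.
\item There is an HPD matrix $Y$ with $\|Y-G\|\le\eps\|G\|$ and $\dr(Y)=\Ot(r/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{From hierarchical rank to displacement rank}
Part (ii) needs a converse of \ref{H2}. The idea is to let distant diagonal blocks share the same displacement generators.

\begin{lemma}\label{lem:fold}
Suppose that every sibling block of $H$ has singular values $\sigma_j\le K/j$. For every integer $Q\ge1$ there is a matrix $\widetilde H$ with
\[
\|H-\widetilde H\|=O(KL^3/Q),\qquad \rank(\Omega\widetilde H-\widetilde H\Omega)=O(L^2Q).
\]
\end{lemma}

\begin{proof}
Keep the diagonal of $H$, which commutes with $\Omega$. In the singular value expansion of each sibling block, group the terms with $p\le j<2p$, where $p=1,2,4,\ldots$ and $p\le\min\{Q,n\}$. Discarding the remaining terms causes an error of at most $LK/Q$. We are left with $O(L^2)$ matrices of the form $W=\bigoplus_SW_S$, where $S$ runs over the nodes of one level, $\rank W_S\le2p$ and $\|W_S\|\le K/p$. It suffices to approximate each $W$ within $O(KL/Q)$ by a matrix whose commutator with $\Omega$ has rank $O(Q)$.

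Let $w$ be the largest size of a node of this level, so that all sizes lie in $[w/2,w]$. Put $\gamma=2\pi w/n$ and $c_S=\omega^{\min S}$, and let $\Omega_S$ be the principal submatrix of $\Omega$ on $S$. Then $\|\Omega_S-c_SI\|\le\gamma$, so we can write
\[
\Omega_SW_S-W_S\Omega_S=U_SV_S^*,\qquad \|U_S\|\le2\gamma K/p,\quad\|V_S\|\le1,
\]
where $U_S$ and $V_S$ have $4p$ columns. Let $q=\lceil Q/p\rceil$. Colour the nodes greedily with at most $40q$ colours, so that nodes of the same colour are at least $20q$ positions apart in the cyclic order. For distinct nodes $S,J$ of the same colour, define $E_{SJ}$ by
\[
\Omega_SE_{SJ}-E_{SJ}\Omega_J=U_SV_J^*,
\]
and let all other blocks of $E$ vanish. If $S$ and $J$ are $j\ge20$ positions apart, then $|c_S-c_J|\ge j\gamma/\pi$, and the triangle inequality gives
\[
\|E_{SJ}\|\le\frac{\|U_SV_J^*\|}{|c_S-c_J|-2\gamma}\le\frac{10K}{pj}.
\]
The sums of these norms along block rows and block columns are $O(KL/(pq))$, so $\|E\|=O(KL/Q)$. On the nodes of one colour, the commutator of $\Omega$ with $W+E$ has blocks $U_SV_J^*$, also for $S=J$, and thus has rank at most $4p$. It vanishes between different colours. Its total rank is at most $160pq=O(Q)$.
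\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:toeplitz}]
By \ref{H2} we compute Hermitian matrices $H_i$ with $\|H_i-\widehat A_i\|\le a\eps/16$ and $\hr(H_i)\le\rho=\Ot(r)$. Their spectra lie in $[a/2,2b]$, and $d(H_i,\widehat A_i)\le\eps/8$. By \ref{K3} and \eqref{eq:lip}, their mean $H$ satisfies $d(H,\widehat G)\le\eps/8$. Theorem~\ref{th:algorithm} with accuracy $\eps/2$, together with \ref{H1} and the fast Fourier transform, gives (i).

For (ii), let $R'=\log(8b/a)$. The block of $H_i$ between a node $S'$ and its complement has rank at most $\rho L$. Apply Lemma~\ref{lem:cut} to this splitting, with $\tau\le1$. It shows that $H$ is the sum of a block diagonal matrix, a matrix of rank at most $2\rho LR'/\tau$, and a matrix of norm at most $(e^\tau-1)\|H\|\le2\tau\|H\|$. Taking $\tau=3\rho LR'/j$ gives
\[
\sigma_j(H_{S'S''})\le6\rho LR'\|H\|/j.
\]
If this value of $\tau$ exceeds $1$, the inequality is trivial.

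Lemma~\ref{lem:fold}, with a suitable $Q=\Ot(r/\eps)$, gives $\widetilde H$ with $\|\widetilde H-H\|\le\eps\|G\|/4$. Also $\|H-\widehat G\|\le\eps\|G\|/4$. The Hermitian part of $F\widetilde HF^*$ is therefore within $\eps\|G\|/2$ of $G$ and has displacement rank $\Ot(r/\eps)$. Adding $\frac\eps2\|G\|I$ gives the required HPD matrix $Y$.
\end{proof}

\subsection{Some remarks}
\paragraph{Other structures.}
Multiplying one input by a positive number only rescales the mean, so $b/a$ can be taken to be the largest condition number of the inputs. A block Toeplitz matrix with blocks of order $s$ becomes, after a permutation, an $s\times s$ array of Toeplitz matrices, which has displacement rank at most $2s$. In particular, for two-level Toeplitz inputs on a square grid with $n$ points, Theorem~\ref{th:toeplitz} gives the cost $\Ot(k^2n^2/\eps^2)$. Banded inputs with arbitrary coefficients are covered directly by Theorem~\ref{th:algorithm}.

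\paragraph{Two inputs.}
For $k=2$ there is the classical formula
\[
\Kar(A_1,A_2)=\frac1\pi\int_{-\infty}^\infty e^{u/2}\bigl(A_1^{-1}+e^uA_2^{-1}\bigr)^{-1}\dd u.
\]
As in \eqref{eq:phi}, the trapezoidal rule with $O(\Lambda^2)$ nodes has relative error at most $\eps$. Each term has displacement rank at most $2r$. Hence both ranks in Theorem~\ref{th:toeplitz} can be taken to be $\Ot(r)$. The next section shows that this is special to two inputs.

\section{Optimality of the rank exponent}\label{sec:lower}
In this section $k$ is fixed, and constants may depend on $k$.

\begin{theorem}\label{th:lower}
Let $k\ge3$. There are constants $c,C>0$ such that the following holds for every sufficiently large integer $l$, with $N=2^l$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $k$ HPD Toeplitz matrices of order $n$, with spectra in $[a,b]$, $\log n\le Cl^7$ and $\log(b/a)\le Cl^7$, whose mean $G$ has this property: every HPD matrix $X$ with $d(X,G)\le c/(lN)$ satisfies $\hr(\widehat X)\ge N$.
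\item If $k\ge4$, there are $k$ real HPD Toeplitz matrices of order $n\le Cl^9N$, with spectra in $[a,b]$ and $\log(b/a)\le Cl^7$, whose mean satisfies $\frac12I\preceq G\preceq\frac32I$ and has this property: every Hermitian matrix $X$ with $\|X-G\|\le c/(nl)$ satisfies
\[
\hr(\widehat X)\ge N/4,\qquad \dr(X)\ge cN/l^2.
\]
\end{enumerate}
\end{theorem}

In both cases the accuracy $\eps$ satisfies $1/\eps=Nl^{O(1)}$, and $\Lambda=O(l^7)$. So for $\gamma<1$, a rank bound $\Ot(\eps^{-\gamma})$ is impossible in Theorem~\ref{th:toeplitz}(i) when $k\ge3$, and in Theorem~\ref{th:toeplitz}(ii) when $k\ge4$.

\subsection{Auxiliary estimates}
Let $B_1,\ldots,B_k$ be Hermitian with $\sum_iB_i=0$. By \ref{K1}, $\Kar(e^{B_1},\ldots,e^{B_k})=I$. For Hermitian $B$, the map $\ad_B(Y)=BY-YB$ is self-adjoint for the Frobenius inner product. With $\chi(x)=x\coth x$ and $\chi(0)=1$, define
\[
\cL=\frac1k\sum_{i=1}^k\chi\bigl(\tfrac12\ad_{B_i}\bigr)\succeq\id.
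\]
This is the Riemannian Hessian of the Karcher objective at $I$; compare \cite{BI,FLST}. Let $\mathcal D$ be the Fr\'echet derivative of the logarithm at $e^{B_1}$. It preserves positivity, because the logarithm is operator monotone.

\begin{lemma}\label{lem:linear}
\begin{enumerate}[label=\textup{(\roman*)}]
\item The maps $e^{-\tau(\cL-\id)}$, $\tau\ge0$, and $\cL^{-1}$ are convex combinations of unitary conjugations. In particular, they preserve positivity and the trace, and they do not increase the trace norm.
\item If $P$ is Hermitian and $e^{B_1}-P$ is HPD, then
\[
I-\Kar(e^{B_1}-P,e^{B_2},\ldots,e^{B_k})\succeq\tfrac1k\,\cL^{-1}(\mathcal D(P)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The convex hull $\mathcal U$ of the unitary conjugations is compact and closed under composition. We have
\[
\chi(x)-1=2\sum_{m\ge1}\Bigl(1-\frac{\pi^2m^2}{\pi^2m^2+x^2}\Bigr),\qquad
\frac{\xi^2}{\xi^2+x^2}=\int_{\mathbb R}\frac\xi2e^{-\xi|u|}e^{\ii ux}\dd u\quad(\xi>0),
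\]
and $e^{\ii u\ad_B/2}$ is a unitary conjugation. Hence $\cL-\id$ is a limit of maps $\zeta(\id-\mathcal M)$ with $\zeta>0$ and $\mathcal M\in\mathcal U$. The exponential series shows that $e^{-\tau\zeta}e^{\tau\zeta\mathcal M}\in\mathcal U$. Passing to the limit and using
\begin{equation}\label{eq:laplace}
\cL^{-1}=\int_0^\infty e^{-\tau}e^{-\tau(\cL-\id)}\dd\tau
\end{equation}
proves (i).

Let $B$ have eigenvalues $\beta_j$. In an eigenbasis of $B$, the derivative of $X\mapsto\log(X^{-1/2}e^BX^{-1/2})$ at $X=I$ multiplies the entry $(j,j')$ by
\[
-\frac{\beta_j-\beta_{j'}}{e^{\beta_j}-e^{\beta_{j'}}}\cdot\frac{e^{\beta_j}+e^{\beta_{j'}}}2
=-\chi\Bigl(\frac{\beta_j-\beta_{j'}}2\Bigr),
\]
with the limiting value at equal eigenvalues. By \ref{K1} and the implicit function theorem, $G(u)=\Kar(e^{B_1}-uP,e^{B_2},\ldots,e^{B_k})$ has derivative $G'(0)=-\frac1k\cL^{-1}(\mathcal D(P))$. Concavity \ref{K5} gives $G(1)\preceq I+G'(0)$, which is (ii).
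\end{proof}

We next build $N$ small blocks, labelled by binary words, between which $\cL^{-1}$ damps all coupling. The effect is analogous to decoherence in an open quantum system. Let $p=l+2$, and fix a unit vector $v\in\mathbb R^p$ with $|v_j|\ge1/(4p)$ for all $j$. For $m=(m_1,\ldots,m_l)\in\{0,1\}^l$ put $m_0=m_{l+1}=0$, and define
\[
D_m=\diag(2j+m_j)_{j=0}^{l+1},\qquad D=\bigoplus_mD_m,\qquad \Pi=\bigoplus_mvv^T.
\]
We use two choices of $(B_1,\ldots,B_k)$, each completed by zero matrices:
\begin{align}
&\bigl(2tD,\ -t(D+\Pi),\ -t(D-\Pi)\bigr)&&(k\ge3),\label{eq:three}\\
&\bigl(tD,\ -tD,\ t\Pi,\ -t\Pi\bigr)&&(k\ge4).\label{eq:four}
\end{align}

\begin{lemma}\label{lem:spread}
There is a constant $C_0\ge10$, depending only on $k$, such that the following holds for $t=C_0l^6$ and both choices above. If $E\succeq0$ and each of its $N$ diagonal blocks has trace at least $\tr E/(2N)$, then
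\[
\lambda_N(\cL^{-1}(E))\ge\frac{\tr E}{12Np}.
\]
\end{lemma}

\begin{proof}
The maps $\ad_D$, $\ad_\Pi$ and $\cL$ act separately on each block position $(m,m')$. Let $m\ne m'$, and let $Y$ be a block in this position. Let $Y_0$ keep the diagonal entries $Y_{jj}$ with $m_j=m'_j$ and vanish elsewhere. The map $\ad_D$ multiplies every other entry by a nonzero integer, so
\[
\|Y-Y_0\|_2\le\|\ad_DY\|_2.
\]
Choose $j_0$ with $m_{j_0}\ne m'_{j_0}$. Row $j_0$ of $Y_0$ vanishes, so row $j_0$ of $vv^TY_0-Y_0vv^T$ has entries $v_{j_0}v_j(Y_0)_{jj}$. Since $\ad_\Pi$ is a contraction,
\[
(4p)^{-2}\|Y_0\|_2\le\|\ad_\Pi Y_0\|_2\le\|\ad_\Pi Y\|_2+\|Y-Y_0\|_2.
\]
Hence $\ad_D^2+\ad_\Pi^2\succeq c_1p^{-4}\,\id$ on the off-diagonal block positions. Here and below, the $c_j$ are positive constants.

For both choices, $\|B_i\|\le4tp$ and $\sum_i\ad_{B_i}^2\succeq2t^2(\ad_D^2+\ad_\Pi^2)$. Also $\chi(x)-1\ge c_2x^2/(1+|x|)$. On the off-diagonal block positions we obtain
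\[
\cL-\id\succeq\frac{c_3t}{p^5}\,\id\succeq\log(4Np)\,\id,
\]
provided that $C_0$ is large enough.

Normalize $\tr E=1$, so that $\|E\|_2\le1$, and put $E'=\int_1^\infty e^{1-\tau}e^{-\tau(\cL-\id)}(E)\dd\tau$. By \eqref{eq:laplace} and Lemma~\ref{lem:linear}(i), $\cL^{-1}(E)\succeq E'/e$. The diagonal blocks of $E'$ have the same traces as those of $E$, so each has an eigenvalue of at least $1/(2Np)$. The rest of $E'$ has norm at most $1/(4Np)$. Thus $\lambda_N(E')\ge1/(4Np)$, and the claim follows from $4e<12$.
\end{proof}

From now on $t=C_0l^6$.

\subsection{Proof of the lower bound for three or more inputs}

\begin{proof}[Proof of Theorem~\ref{th:lower}\textup{(i)}]
\emph{A mean with a large off-diagonal rank.} Take \eqref{eq:three} with $v=\one/\sqrt p$. Let $P=\sigma\one\one^T$, of order $Np$, with $\sigma=1/(4N)$. The matrix $B_1$ is diagonal and $1\le\tr e^{-2tD_m}\le2$. Hence $\sigma\one^Te^{-B_1}\one\le\frac12$, that is, $P\preceq\frac12e^{B_1}$. The diagonal of $\mathcal D(P)$ is that of $\sigma e^{-B_1}$, so its block traces lie in $[\sigma,2\sigma]$. By Lemmas~\ref{lem:linear} and~\ref{lem:spread},
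\[
\Delta=I-\Kar(e^{B_1}-P,e^{B_2},\ldots,e^{B_k})\succeq0
\quad\text{satisfies}\quad
\lambda_N(\Delta)\ge\frac1{48kNp}.
\]
Define matrices of order $2Np$ by
\[
A_1^\circ=(e^{B_1}\oplus e^{B_1})-\tfrac\sigma2\one\one^T,\qquad
A_i^\circ=e^{B_i}\oplus e^{B_i}\quad(i\ge2).
\]
On vectors $(u,u)$ the matrix $A_1^\circ$ acts as $e^{B_1}-P$, and on vectors $(u,-u)$ it acts as $e^{B_1}$. By \ref{K1} and \ref{K3},
\begin{equation}\label{eq:double}
G^\circ=\Kar(\bA^\circ)=I-\frac12\begin{bmatrix}\Delta&\Delta\\\Delta&\Delta\end{bmatrix}.
\end{equation}

\emph{Toeplitz realization.} Let $K=2e^{4tp}$. Then $\|(A_i^\circ)^{\pm1}\|\le K$, $2Np\le K$ and $\log K=O(l^7)$. Put $q=\lceil K^5\rceil$ and $n=2\lceil K^{12}\rceil$. Number the $2N$ diagonal blocks of order $p$ consecutively by $\beta=-N,\ldots,N-1$. To row $j$ of block $\beta$, with label $m$, attach the integer $x=\beta q+2j+m_j$ and the \emph{active index} $s=n/2+x$. We have $|x|\le K^6$. The two halves in \eqref{eq:double} are placed in the two halves of $\{0,\ldots,n-1\}$.

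For each $i$ we define a vector $h\in\mathbb R^n$ that vanishes at the inactive indices. For $i=1$, take $h_s=-\sigma x/2$ at the active indices. For $i\ge2$, each diagonal block $\Theta$ of $A_i^\circ$ is real symmetric and commutes with $D_m+\zeta vv^T$ for some $\zeta\in\{0,\pm1\}$. Hence
\[
D_m\Theta-\Theta D_m=\frac\zeta p\bigl(\Theta\one\one^T-\one\one^T\Theta\bigr),
\]
and we let $h$ be $\zeta\Theta\one/p$ on the indices of this block, so that $|h_s|\le K$. In all cases $|h_s|\le K^6$. For distinct active indices $s,s'$, the quotient $(h_s-h_{s'})/(s-s')$ equals the corresponding entry of $A_i^\circ$, with one exception. If $i\ge2$ and $s,s'$ lie in different blocks, the entry is $0$ and the quotient is $O(K/q)$.

Define a Hermitian matrix $Y_i$ of order $n$ by
\[
(Y_i)_{ss'}=\frac{2\pi\ii}n\,\frac{h_s-h_{s'}}{\omega^{s-s'}-1}\qquad(s\ne s').
\]
Its diagonal entries are those of $A_i^\circ$ at the active indices, and $K^{50}$ elsewhere. Then
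\[
Y_i-\Omega Y_i\Omega^*=-\frac{2\pi\ii}n(h\one^T-\one h^T).
\]
Since $F\one=\sqrt n\,e_0$, the matrix $A_i=FY_iF^*$ is Toeplitz.

For $0<|x|\le n/2$ we have $(2\pi\ii/n)/(\omega^x-1)=1/x+O(1/n)$. The active principal submatrix of $Y_i$ therefore differs from $A_i^\circ$ by $O(K^{-4})$ entrywise, and by $O(K^{-3})$ in norm. All off-diagonal entries of $Y_i$ are $O(K^6)$, so its off-diagonal part has norm $O(K^{18})$. List the active indices first and apply the congruence by $(A_i^\circ\oplus K^{50}I)^{-1/2}$. This turns $Y_i$ into $I+O(K^{-2})$. Thus $Y_i$ is HPD, with spectrum in $[1/(2K),2K^{50}]$. By \ref{K1}, \ref{K3} and \eqref{eq:lip}, $G=\Kar(\bA)$ satisfies
\[
d(\widehat G,\ G^\circ\oplus K^{50}I)=O(K^{-2}).
\]

Suppose that $d(X,G)\le\eps=c/(lN)$. The active principal submatrix of $\widehat X$ is within Thompson distance $\eps+O(K^{-2})$ of $G^\circ\preceq I$, and hence within $2\eps+O(K^{-2})$ in norm. For small $c$ and large $l$ this is less than $\lambda_N(\Delta)/2$. By \eqref{eq:double}, a submatrix of the top sibling block of $\widehat X$ has rank at least $N$.
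\end{proof}

\subsection{Proof of the lower bound for four or more inputs}
To keep $n$ close to $N$ and the mean well conditioned, we realize \eqref{eq:four} approximately, with a circulant matrix in place of $D$ and a skew-circulant matrix in place of $\Pi$.

\begin{proof}[Proof of Theorem~\ref{th:lower}\textup{(ii)}]
\emph{The inputs.} Let $q=\lceil C_1tl^3\rceil$, with a large constant $C_1$ to be fixed, and let $n=8Nq$. Call a vector even or odd according to its parity under $j\mapsto n-1-j$, and let $\mathcal E$ and $\mathcal O$ be the corresponding subspaces. For $0<x<n/2$ with $2x\in\mathbb Z$, put
\[
\bc_x=\sqrt{\tfrac2n}\Bigl(\cos\tfrac{2\pi x(j+1/2)}n\Bigr)_j,\qquad
\bs_x=\sqrt{\tfrac2n}\Bigl(\sin\tfrac{2\pi x(j+1/2)}n\Bigr)_j,\qquad
Q_x=\bc_x\bc_x^T+\bs_x\bs_x^T.
\]
The vectors with integer $x$ are orthonormal, with $\bc_x$ even and $\bs_x$ odd. Those with noninteger $x$ are orthonormal too, with the parities exchanged. Each projection $Q_x$ is real symmetric Toeplitz.

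Identify the words $m$ with $0,\ldots,N-1$. Set $x_{m,j}=(N+m)q+j$ for $0\le j\le l$, and $y_m=(N+m)q-\frac12$. Define
\[
\widetilde D=(2l+2)I+\sum_m\sum_{j=0}^l(2j+m_j-2l-2)Q_{x_{m,j}},\qquad
\widetilde\Pi=\sum_mQ_{y_m}.
\]
Let $(B_i)=(t\widetilde D,-t\widetilde D,t\widetilde\Pi,-t\widetilde\Pi,0,\ldots,0)$. Each $e^{B_i}$ is a linear combination of $I$ and the $Q_x$, so it is Toeplitz. With $w_\pm=(e_0\pm e_{n-1})/\sqrt2$, our inputs are
\[
A_1=e^{B_1}-\tfrac12(w_+w_+^T-w_-w_-^T),\qquad A_i=e^{B_i}\quad(i\ge2).
\]
The perturbation changes only the entries $(0,n-1)$ and $(n-1,0)$, so $A_1$ is Toeplitz. As $e^{B_1}\succeq I$, we have $\frac12e^{B_1}\preceq A_1\preceq\frac32e^{B_1}$. Hence $\frac12I\preceq G\preceq\frac32I$, and $\log(b/a)=O(l^7)$.

All inputs preserve $\mathcal E$ and $\mathcal O$, so $G=G_{\mathcal E}\oplus G_{\mathcal O}$. By \ref{K2} and Lemma~\ref{lem:linear}(ii),
\begin{equation}\label{eq:parity}
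G_{\mathcal O}\succeq I,\qquad I-G_{\mathcal E}\succeq\frac1{2k}\cL^{-1}\bigl(\mathcal D(w_+w_+^T)\bigr),
\end{equation}
where $\cL$ and $\mathcal D$ refer to the restrictions of the $B_i$ to $\mathcal E$.

\emph{The right-hand side.} The eigenvalues $\mu$ of $\widetilde D$ are nonnegative integers. Let $z_\mu$ be $e^{-t\mu/2}$ times the component of $w_+$ in the eigenspace of $\mu$. The divided-difference formula gives
\[
\mathcal D(w_+w_+^T)=\sum_{\mu,\mu'}\Gamma_{\mu\mu'}z_\mu z_{\mu'}^T,\qquad
\Gamma_{\mu\mu'}=\frac{t(\mu-\mu')/2}{\sinh(t(\mu-\mu')/2)},\quad \Gamma_{\mu\mu}=1.
\]
Since $t\ge10$, diagonal dominance gives $\Gamma\succeq\frac12I$. Therefore $\mathcal D(w_+w_+^T)\succeq\frac12E$, where
\[
E=z_0z_0^T,\qquad z_0=\frac2{\sqrt n}\sum_m\cos\Bigl(\frac{\pi x_{m,0}}n\Bigr)\bc_{x_{m,0}}.
\]
As $x_{m,0}\le n/4$, the squares of the $N$ coefficients of $z_0$ lie in $[2/n,4/n]$.

\emph{Comparison with the block model.} Let $U$ and $W$ be the isometries with columns $\bc_{x_{m,j}}$ and $\bs_{y_m}$, respectively. On $\mathcal E$ we have $\widetilde\Pi=WW^T$. For $x=x_{m,j}$ and $y=y_{m'}$, summation gives
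\[
\bc_x^T\bs_y=\frac1{n\sin(\pi(y+x)/n)}+\frac1{n\sin(\pi(y-x)/n)}=\frac1{\pi(y-x)}+O(1/n).
\]
Let $g_j=-1/(\pi(j+\frac12))$ for $0\le j\le l$, so that $\|g\|^2\le\frac12$. The entries of $U^TW-I_N\otimes g$ are $O(1/n)$ for $m=m'$, and $O(1/(q|m-m'|))$ otherwise. Its absolute row and column sums, and hence its norm, are $O(l^2/q)$.

The matrix $W_\perp=W-UU^TW$ thus satisfies $W_\perp^TW_\perp=(1-\|g\|^2)I+O(l^2/q)$. Let $U'$ be its isometric polar factor. The columns $u_m$ of $U'$ are even and orthogonal to those of $U$, so $\widetilde Du_m=(2l+2)u_m$. The isometry
\[
W_0=U(I_N\otimes g)+\sqrt{1-\|g\|^2}\;U'
\]
satisfies $\|W-W_0\|=O(l^2/q)$. The mutually orthogonal spaces $\operatorname{span}\{\bc_{x_{m,0}},\ldots,\bc_{x_{m,l}},u_m\}$ are invariant under $\widetilde D$ and $W_0W_0^T$. On them, these matrices act as $D_m$ and $vv^T$, where $v=(g,\sqrt{1-\|g\|^2})$ satisfies $|v_j|\ge1/(4p)$.

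Define $\cL_0$ like $\cL$, with $W_0W_0^T$ in place of $WW^T$. The matrix $E$ is supported on the sum of the above spaces, and its block traces lie in $[2/n,4/n]$. Lemma~\ref{lem:spread} gives $\lambda_N(\cL_0^{-1}(E))\ge\tr E/(12Np)$.

For any orthogonal projection $Q$, the eigenvalues of $\ad_Q$ belong to $\{0,\pm1\}$, so
\[
\chi(\tfrac t2\ad_Q)=\id+(\chi(t/2)-1)\ad_Q^2.
\]
It follows that $\cL-\cL_0$ has norm $O(tl^2/q)$ as an operator for the trace norm. By Lemma~\ref{lem:linear}(i), the same bound holds for $\cL^{-1}-\cL_0^{-1}=\cL^{-1}(\cL_0-\cL)\cL_0^{-1}$. The $j$th singular value of a matrix is at most $1/j$ times its trace norm. Weyl's inequality therefore gives
\[
\lambda_{N/2}(\cL^{-1}(E))\ge\frac{\tr E}{12Np}-O\Bigl(\frac{tl^2}{q}\Bigr)\frac{\tr E}N\ge\frac{\tr E}{24Np},
\]
if $C_1$ is large enough. With $\tr E\ge2N/n$ and \eqref{eq:parity}, we conclude that
\begin{equation}\label{eq:even}
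\lambda_{N/2}(I-G_{\mathcal E})\ge\delta:=\frac1{48knp}.
\end{equation}

\emph{The ranks.} The vectors $\bc_1,\ldots,\bc_{n/2-1}$ span a hyperplane of $\mathcal E$. By \eqref{eq:even}, it contains a subspace of dimension at least $N/2-1$ on which $u^*Gu\le(1-\delta)\|u\|^2$. For $u$ in this subspace, let $u'\in\mathcal O$ be its image under the isometry $\bc_x\mapsto\bs_x$. By \eqref{eq:parity},
\[
(u+\ii u')^*G(u-\ii u')=u^*Gu-(u')^*Gu'\le-\delta\|u\|^2.
\]
Both vectors $u\pm\ii u'$ have norm $\sqrt2\|u\|$. If $\|X-G\|<\delta/2$, it follows that $(u+\ii u')^*X(u-\ii u')\ne0$ for $u\ne0$. Now $\bc_x-\ii\bs_x$ and $\bc_x+\ii\bs_x$ are multiples of columns $x$ and $n-x$ of $F$. So $F^*(u-\ii u')$ and $F^*(u+\ii u')$ are supported in opposite halves of the index set. Hence $\hr(\widehat X)\ge N/2-1\ge N/4$.

Finally, let $\|X-G\|\le\delta/4$, so that $\|X\|\le2$. By \ref{H2} with $\eta=\delta/10$, there is a matrix $H$ with $\|H-\widehat G\|<\delta/2$ and $\hr(H)=O(l^2\dr(X))$. The bound just proved gives $\hr(H)\ge N/4$, and thus $\dr(X)\ge cN/l^2$.
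\end{proof}

\section{Conclusions}\label{sec:end}
Up to powers of $\log(4nb/(a\eps))$, the Karcher mean of HPD Toeplitz matrices is described to relative accuracy $\eps$ by $n/\eps$ parameters, and these can be computed in $k^2n/\eps^2$ operations. For three or more inputs, the factor $1/\eps$ in the hierarchical rank is a property of the mean itself and not of the method. The following questions remain open.
\begin{itemize}
\item What is the best rank exponent when $b/a$ is bounded, or when the inputs are generated by piecewise smooth symbols?
\item Does Theorem~\ref{th:lower}(ii) hold for $k=3$, and does Theorem~\ref{th:toeplitz}(ii) hold in the Thompson distance?
\item Can the cost be reduced to the size of the output, that is, to $\Ot(n/\eps)$ for fixed $k$?
\item How does iteration \eqref{eq:iteration} behave in finite precision, and from which size on is it faster than the dense Richardson iteration?
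\end{itemize}

\end{document}
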